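# Zero Patterns Determine the Minimax Rate for Separating Dependent Nonnegative Sources in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zero-samples allow dependent nonnegative sources to be separated exactly from noiseless mixtures. This paper determines the accuracy they allow from $N$ independent samples in white Gaussian noise of known level $\sigma\le1$. The number of sources is fixed, and the mixing matrix is square and well conditioned. The sources are bounded. Each set of simultaneously active sources that occurs has probability bounded below and an unknown density with $\beta\ge0$ bounded derivatives. For every family of such sets that identifies the sources, we assign a combinatorial depth $d_{ij}$ to each ordered pair of sources. We prove that the minimax leakage of source $j$ into output $i$ has order $\sigma/\sqrt N+h^{1+\beta+d_{ij}}$ for an explicit resolution $h$. The bounds match up to constants, uniformly in $\sigma$ and in $N$ above a constant. At a fixed noise level, the rate is $N^{-1/2}$ for infinite depth and $(\log\log N/\log N)^{2(1+\beta+d_{ij})}$ otherwise. If the sources may be negative, the latter rate deteriorates at least to its square root.

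**Index Terms**—Blind source separation, convex geometry, deconvolution, dependent sources, minimax rate, nonnegative sources.

## I. INTRODUCTION

In blind source separation (BSS), several signals must be recovered from linear mixtures whose coefficients are unknown. The classical methods rely on independence of the sources [1]. That assumption often fails for images, spectra and material abundances.

Such sources are nonnegative, and their zeros can take the place of independence. Pure-sample methods need each source to be active alone at some instant [2], [3]. Sparse component analysis needs a silent source at every instant [4]. Yang, Xiang, Rong and Xie [5] showed that it is enough for the facets on which a source vanishes to hold more samples than the other facets of the data hull. They called this sufficient boundary sampling (SBS). Related face conditions appear in [6], [7], and volume minimization offers another route [8].

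Without noise, all these conditions give exact separation, so the weakest looks best. With noise, the comparison is unclear. The facet test in [5] is an exact determinant equation, and noise is examined there only by simulation. Later perturbation analyses bound the error in terms of the size of an arbitrary disturbance [6], [9], [10], so their bounds do not improve with more samples. The pure-sample bounds were sharpened for Gaussian noise in [11]. Likelihood methods and sample complexity bounds are available when the source distribution is specified, for example as uniform on a simplex [12], [13].

An unknown source distribution turns the problem into one of deconvolution. Logarithmic rates are known for the mass of an atom [14], for manifolds [15] and for convex supports [16], with gaps between the upper and lower bounds in the last two papers. Isolated atoms can be located much faster [17], and mixtures of noisy low-dimensional components are studied in [18]. In BSS, however, faces of different dimensions touch one another, and all are tied to one matrix. To our knowledge, matching rates were not known in this setting for any of the zero-sample conditions above.

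This paper finds those rates for every identifying family of zero patterns, separately for each ordered pair of sources. We assume a fixed number of bounded sources, square well-conditioned mixing, and Gaussian noise of known level. Each occurring pattern must have probability bounded below and a bounded, possibly smooth, density. The dependence between the sources is otherwise unrestricted. A slightly tilted face can be imitated by changing the density on a larger face, and the difference in dimension sets the rate. In particular, for bounded densities:

- Under boundary sampling, the best error is $\sigma/\sqrt N$ until $N$ reaches $\sigma^{-2}$. It then stalls at $\sigma^2$, apart from logarithmic factors.
- If every sample has exactly one silent source, the error is $\sigma/\sqrt N$ throughout.
- Pure samples lower the floor to $\sigma^n$ when all other samples mix all $n$ sources. They do not improve the rate when every pattern occurs.

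Several tools are classical. These include complex-noise correction [19], Jackson-type polynomial kernels [20], and the pairing of polynomial estimators with moment-matching lower bounds [21], [22]. Describing a union of subspaces by vanishing polynomials is the idea behind [23]. The contributions here are the depth, an estimator that controls the interference among all faces, and matching bounds throughout the range of noise levels and sample sizes.

Section II sets out the model. Section III develops the method and states the theorems, Section IV applies them to familiar conditions, and Section V concludes. The theorems are proved in the appendices. Our notation is:

| Symbol | Meaning |
|---|---|
| $[n]$ | The set $\{1,\dots,n\}$ |
| $y_F$, $G_{FH}$ | Subvector and submatrix with the indicated indices |
| $\Phi_F$ | The face where $s_k>0$ for $k\in F$ and $s_k=0$ otherwise |
| $\lVert\cdot\rVert$ | Euclidean or operator norm |
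| $c$, $C$ | Positive constants depending only on $n,\beta,L$ |
| $\asymp$ | Equality up to such constants |

## II. PROBLEM FORMULATION

We observe $N$ independent copies of

$$x=As+\sigma\xi, \tag{1}$$

where $A\in\mathbb R^{n\times n}$, $n\ge2$, and $\xi$ is a standard Gaussian vector independent of $s$. The level $\sigma\in(0,1]$ is known. The matrix $A$ and the law $\mu$ of $s$ are unknown.

The *pattern* of $s$ is the set $\{k:s_k\neq0\}$. Let $\Gamma$ be the family of patterns having positive probability. Fix an integer $\beta\ge0$ and a number $L\ge2$ that is sufficiently large in terms of $n$ and $\beta$. We assume

**A-1)** $0\le s_k\le L$ for all $k$. Each $F\in\Gamma$ has probability at least $1/L$. On $\Phi_F$, the law $\mu$ has a density $f_F$ with respect to $|F|$-dimensional Lebesgue measure. This density and its weak derivatives of order at most $\beta$ are bounded by $L$ on $\Phi_F$.

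**A-2)** For all $i\ne j$, some $F\in\Gamma$ contains $j$ and omits $i$.

**A-3)** $\|A\|\le L$ and $\|A^{-1}\|\le L$.

For $\beta=0$, A-1) imposes no smoothness. The densities need not be bounded below, so no sample has to be nearly pure. A-2) is the subset separability of Ge and Zou [6]. It cannot be dropped: if it fails for $(i,j)$, adding a positive multiple of $s_j$ to $s_i$ changes no pattern and can be absorbed into $A$. We do not require $A$ to be nonnegative, although our lower bounds use positive matrices.

An unmixing matrix $W$ has global matrix $G=WA$. Call $G$ *aligned* if its rows can be ordered so that $|g_{ii}|>2|g_{ij}|$ for all $j\ne i$. This order is unique, and the *leakage* of source $j$ into output $i$ is then

$$\ell_{ij}=|g_{ij}|/|g_{ii}|.$$

If $G$ is not aligned, put $\ell_{ij}=1$.

For a given $\Gamma$, the *minimax leakage* $R_{ij}$ is the infimum of the numbers $r$ for which some estimator satisfies $\mathbb P(\ell_{ij}>r)\le1/4$ for all $(A,\mu)$ obeying A-1) to A-3).

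## III. THE WEIGHTED FACE REGRESSION METHOD

If $F$ omits $i$, then on $\Phi_F$ the noiseless output $y_i$ consists entirely of leakage. Regressing it on $y_F$ reveals that leakage. Noise hides which samples belong to $\Phi_F$, so we select them with polynomial weights, for which noise can be corrected without bias.

### A. Patterns and depths

*Definition 1:* For $F\in\Gamma$ and $i\notin F$, let

$$d(F,i)=\min\{|H\setminus F|: H\in\Gamma,\ H\supseteq F\cup\{i\}\},$$

where $\min\emptyset=\infty$. The *depth* and *exponent* of a pair $i\ne j$ are

$$d_{ij}=\max_{F\in\Gamma:\ j\in F,\ i\notin F}d(F,i),\qquad \alpha_{ij}=1+\beta+d_{ij}.$$

Thus $d_{ij}\in\{1,\dots,n-1,\infty\}$. It is infinite exactly when some inclusion-maximal pattern contains $j$ and omits $i$.

*Lemma 1:* (a) For distinct $i,l,j$, we have $d_{ij}\le d_{il}+d_{lj}$.

(b) Let $F,H\in\Gamma$, $i\notin F$ and $J=(F\cup\{i\})\setminus H$. For any choice of indices $l_k\in H$,

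$$d(F,i)\le|H\setminus F|+\sum_{k\in J}d_{kl_k}.$$

*Proof:* We may assume the right sides are finite. By definition, a pattern containing $l$ can be enlarged to a pattern containing $k$ by adding at most $d_{kl}$ indices. For (a), take any pattern containing $j$ and omitting $i$, and enlarge it to contain first $l$ and then $i$. For (b), enlarge $H$ to contain each $k\in J$ in turn. The result contains $F\cup\{i\}$. ■

*Definition 2:* For $\lambda\ge1$, the *resolution* is

$$h(\lambda)=\left[\frac{\log\big(1+(\sigma^2\lambda)^{1/4}\big)}{\lambda}\right]^2.$$

For finite $\alpha$, put

$$\lambda_\alpha=\log\big(3+N\sigma^{2\alpha-2}\big),\qquad r_\alpha=\frac{\sigma}{\sqrt N}+h(\lambda_\alpha)^\alpha .$$

Put also $\lambda_\infty=1$ and $r_\infty=\sigma/\sqrt N$.

The function $h$ is decreasing and satisfies

$$\frac{\sigma}{3\lambda^2}\le h(\lambda)\le\frac{\sigma}{\lambda^{3/2}}. \tag{2}$$

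We will prove that $R_{ij}\asymp r_{\alpha_{ij}}$.

### B. Polynomial windows

Bernstein's ellipse inequality states that a polynomial of degree $D$, bounded by 1 on $[-1,1]$, is bounded by $(a+\sqrt{a^2-1})^D$ on the ellipse with foci $\pm1$ and semi-major axis $a$ [20]. After rescaling, if $|P|\le1$ on $[0,\tau]$ and $z\in\mathbb C$ is within distance $\delta$ of that interval, then

$$|P(z)|\le\big(1+2\sqrt{\delta/\tau}\big)^{2D}. \tag{3}$$

Set $B=2L^2$.

*Lemma 2:* For $0<u\le1$, there is a real polynomial $\psi$ of degree at most $Cu^{-1/2}$ with $\psi(0)=1$ and

$$|\psi(z)|+u|\psi'(z)|\le C(1+|z|/u)^{-3},\qquad -u\le z\le B. \tag{4}$$

If $f$ has bounded weak derivatives up to order $\beta$ on $(0,\infty)$ and vanishes on $[B,\infty)$, then

$$\Big|\int_0^\infty z\psi(z)f(z)\,dz\Big|\le Cu^{\beta+2}\|f^{(\beta)}\|_\infty. \tag{5}$$

*Proof:* Let $K=\lceil\sqrt{B/u}\,\rceil$. Define a polynomial $\chi$ of degree $K-1$ by

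$$\chi(B\sin^2\vartheta)=\frac{\sin^2K\vartheta}{K^2\sin^2\vartheta}.$$

Then $\chi(0)=1$, and both $\chi(z)$ and $z\chi(z)/u$ are bounded by 1 on $[0,B]$. By (3), $|\chi(z)|\le C/(1+|z|/u)$ within complex distance $2u$ of this interval. For $\varphi=\chi^{\beta+3}$, Cauchy's estimate gives

$$|\varphi^{(k)}(z)|\le Cu^{-k}(1+|z|/u)^{-\beta-3},\qquad k\le\beta+1,\quad -u\le z\le B.$$

Define $\psi$ by $z\psi(z)=(z^{\beta+1}\varphi(z))^{(\beta)}/(\beta+1)!$. It is a linear combination of the terms $z^k\varphi^{(k)}$ with $k\le\beta$, and the coefficient of $\varphi$ is 1. This gives $\psi(0)=1$ and (4). Integrating by parts $\beta$ times gives (5), because the boundary terms vanish and $\int_0^Bz^{\beta+1}|\varphi|\le Cu^{\beta+2}$. ■

Nonnegativity enters here. It places zero at an endpoint of the interval, where degree $K$ resolves a width of order $K^{-2}$.

Let $W$ have rows of unit norm. The *correction* of a real polynomial $P$ is the real polynomial

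$$\widetilde P(z)=\mathbb E\,P(z+\mathrm i\sigma W\xi'),$$

where $\xi'$ is an independent standard Gaussian vector.

*Lemma 3:* For every $y$, $\mathbb E\widetilde P(y+\sigma W\xi)=P(y)$. Moreover, for each constant $C_1$ there is a constant $C_2$ with the following property. Suppose that $C_2h(\lambda)\le u\le1$, that $P$ has degree at most $D=C_1u^{-1/2}$ in each variable, and that $|P|\le1$ on $[0,B]^n$. Then

$$\mathbb E\widetilde P(y+\sigma W\xi)^2\le Ce^{\lambda/4},\qquad y\in[-u,B]^n.$$

*Proof:* The law of $\zeta=\xi+\mathrm i\xi'$ is invariant under multiplication by unit complex numbers. Every nonconstant monomial in $\zeta$ therefore has mean zero, which proves the identity.

By Jensen's inequality, the second moment is at most $\mathbb E|P(y+\sigma W\zeta)|^2$. Apply (3) in each variable. Since $B\ge4$ and $(1+\sqrt u)^{4nD}\le C$,

$$|P(y+\sigma W\zeta)|^2\le C\big(1+\sqrt{\sigma\|\zeta\|}\big)^{4nD}.$$

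For $q,t\ge0$ we have $\log(1+qt)\le(1+t^4)\log(1+q)$. Taking $q=(\sigma^2\lambda)^{1/4}$ and $t^4=\|\zeta\|^2/\lambda$ gives

$$\log\big(1+\sqrt{\sigma\|\zeta\|}\big)\le(\lambda+\|\zeta\|^2)\sqrt{h(\lambda)}.$$

For large $C_2$ we have $4nD\sqrt{h(\lambda)}\le1/4$. The claim follows from $\mathbb Ee^{\|\zeta\|^2/4}=2^n$. ■

### C. Algorithm and minimax analysis

The initial estimate counts samples in polyhedra. It is a noisy counterpart of the facet counting in [5].

*Lemma 4:* For each constant $\eta_0>0$, there are constants $C_3,N_0$ and an estimator with the following property. For $N\ge N_0$, it uses $\lfloor N/2\rfloor$ samples and returns a family $\widehat\Gamma$ and a matrix $W$ with unit rows. With probability at least $0.9$, after relabeling the sources, $\widehat\Gamma=\Gamma$, the diagonal of $WA$ is positive, and its other entries have modulus at most $\min(\eta_0,C_3\sigma)$.

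*Proof:* Let $\mathcal C$ be the class of intersections of at most $2n$ closed half-spaces. Consider all pairs $(\widehat A,\widehat\mu)$ obeying A-1) to A-3), with any pattern family $\widehat\Gamma$. Choose one that minimizes, to within $1/N$, the largest discrepancy on $\mathcal C$ between its observation law and the empirical law. The class $\mathcal C$ has finite Vapnik–Chervonenkis dimension. Hence, with probability at least $0.9$, the fitted and true laws differ by at most $C/\sqrt N$ on $\mathcal C$ [24]. We work on this event and write $G=\widehat A^{-1}A$.

Fix $\eta>0$. We first claim that, for large $N$ and a suitable labeling, $\widehat\Gamma=\Gamma$, $g_{kk}>0$ and $|g_{kl}|\le\eta$ for $k\ne l$. Otherwise there is a sequence of true and fitted models violating this claim whose discrepancy tends to zero. Pass to a subsequence on which the pattern families are fixed, the matrices and noise levels converge, and the densities converge weak-$*$. The limit densities are bounded and have mass at least $1/L$.

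The two limit observation laws agree, since $\mathcal C$ contains all translated orthants. A Gaussian characteristic function has no zeros, so $As$ and $\widehat A\widehat s$ have the same limit law. This law has a nonzero absolutely continuous part on a subspace exactly when that subspace is $A\,\mathrm{span}\,\Phi_F$ for some $F\in\Gamma$. The two models therefore have the same family of subspaces. By A-2), the line through each column of $A$ is an intersection of such subspaces, and so contains a column of $\widehat A$. Thus the limit of $G$ is a scaled permutation carrying $\Gamma$ to $\widehat\Gamma$. Its scales are positive because both source vectors are nonnegative. This contradiction proves the claim.

Next let $\sigma\le\sigma_0$, where $\sigma_0$ is a small constant. Given $i\neq j$, choose $F\in\Gamma$ containing $j$ and omitting $i$. With $z=\widehat A^{-1}x$, consider the set

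$$U=\{x:\ z_k\ge\delta\ (k\in F),\ \ |z_k|\le R\sigma\ (k\notin F)\}\in\mathcal C.$$

Choose $R$ so that $\|\widehat A^{-1}\xi\|\le R$ except with probability $1/(8L)$. Choose $\delta$ small, and require $R\sigma_0\le\delta/2$. The bounded density on $\Phi_F$ then gives $U$ fitted probability at least $3/(4L)$.

Under the true law, outside the exceptional noise event, $x\in U$ forces $y=Gs$ to satisfy $y_k\ge\delta/2$ on $F$ and $|y_k|\le2R\sigma$ off $F$. Take $\eta$ small, so that also $g_{kk}\ge c$. Patterns not containing $F$ then contribute nothing. A pattern strictly containing $F$ contributes at most $C\sigma$, by integration in an additional coordinate. The pattern $F$ contributes at most $C\sigma/|g_{ij}|$, by integration in $s_j$. Therefore

$$\frac3{4L}-\frac C{\sqrt N}\le\frac1{8L}+C\sigma+\frac{C\sigma}{|g_{ij}|},$$

which gives $|g_{ij}|\le C\sigma$. For $\sigma>\sigma_0$, such a bound already follows from the first claim. Finally, normalize the rows of $\widehat A^{-1}$. This changes entries by a factor of at most $L$. ■

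We now define one *refinement* of $W$, at width $u$, using a fresh block of samples. For each pair $i\ne j$, fix a pattern $F$ attaining $d_{ij}$ and put

$$w_F(y)=\prod_{k\in F}y_k\prod_{k\notin F}\psi(y_k).$$

Correct the polynomials $w_F(y)y_Fy_F^T$ and $w_F(y)y_iy_F$ entrywise. Evaluate the corrections at $Wx$ and average over the block, obtaining $\widehat M$ and $\widehat v$. Let $E_{ij}$ be the coordinate indexed by $j$ of

$$\widehat\theta=\widehat M^{-1}\widehat v,$$

and let $E_{ii}=0$. Replace $W$ by $(I-E)W$ and normalize its rows. If any operation is undefined, leave $W$ unchanged.

For the analysis, write $G=WA$, $y=Gs$, and

$$M=\mathbb E[w_F(y)y_Fy_F^T],\qquad v=\mathbb E[w_F(y)y_iy_F],\qquad\theta^T=G_{iF}G_{FF}^{-1}.$$

Call the block *$\varepsilon$-accurate* if, for every pair,

$$\|\widehat M-M\|\le\varepsilon,\qquad\|(\widehat v-\widehat M\theta)-(v-M\theta)\|\le u\varepsilon.$$

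*Lemma 5:* There are positive constants $Q\ge1$, $c_0$, $u_0$, $\varepsilon_0$, $C_4$, with $Q^2u_0\le c_0<1$, such that the following holds. Let $u\le u_0$ and $0\le\omega\le c_0u$. Suppose that $W$ has unit rows, $G$ has positive diagonal, and

$$|g_{kl}|\le b_{kl}:=(Qu)^{\alpha_{kl}}+\omega\qquad(k\ne l), \tag{6}$$

where $(Qu)^\infty=0$. After refinement with an $\varepsilon$-accurate block, $\varepsilon\le\varepsilon_0$, the new global matrix has positive diagonal and

$$|g^+_{ij}|\le b_{ij}/16+C_4u\varepsilon\qquad(i\ne j). \tag{7}$$

If also $u\ge C_2h(\lambda)$, a block of $N'$ samples fails to be $\varepsilon$-accurate with probability at most $Ce^{\lambda/4}/(N'\varepsilon^2)$.

*Proof:* The constants $c,C$ in this proof do not depend on $Q$. Put $\rho=Qu$ and $\eta=\rho^{\beta+2}+\omega$. Then

$$u\le\rho\le1/Q,\qquad b_{kl}\le\eta\le2c_0u.$$

The rows of $G$ have norms in $[1/L,L]$. For small $c_0$, it follows that $1/(2L)\le g_{kk}\le L$. Writing $y_k^\circ=g_{kk}s_k$, we also have $|y_k-y_k^\circ|\le nL\eta\le u$. In particular, $y\in[-u,B]^n$.

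Fix $i,j$ and their pattern $F$. The empty pattern contributes nothing to $M$ or $v$. On any other face $\Phi_H$,

$$|\psi(y_k)|\le C(1+s_k/u)^{-3}\quad(k\in H),\qquad |y_k|\le C\max_{l\in H}b_{kl}\quad(k\notin H). \tag{8}$$

If $H\ne F$, one of $H\setminus F$ and $F\setminus H$ is nonempty. Hence

$$\int_{\Phi_H}|w_F(y)|f_H\le Cu\qquad(H\ne F). \tag{9}$$

Firstly, we bound $\widehat M^{-1}$. On $\Phi_F$, (4) gives $\psi(y_k)=1+O(c_0)$ for $k\notin F$. Together with (9), this shows that $M$ is within $O(c_0+u)$ of

$$\int_{\Phi_F}\Big(\prod_{k\in F}y_k^\circ\Big)y_F^\circ (y_F^\circ)^Tf_F.$$

This matrix has smallest eigenvalue at least $c$. Indeed, for any unit vector $z$, the part of $\Phi_F$ where $|z^Ty_F^\circ|$ or some coordinate of $y_F^\circ$ is below $\delta$ has mass at most $C\delta$, whereas the total mass is at least $1/L$. For small $c_0$ and $\varepsilon_0$, we obtain $\|\widehat M^{-1}\|\le C$. Therefore

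$$\|\widehat\theta-\theta\|\le C\|v-M\theta\|+Cu\varepsilon. \tag{10}$$

Secondly, we bound $v-M\theta$. Every $l\in F$ has $d_{il}\ge d(F,i)=d_{ij}$, so $\|\theta\|\le Cb_{ij}$. On $\Phi_F$, the identity $y_i=\theta^Ty_F$ holds exactly. By (9),

$$\|v-M\theta\|\le Cub_{ij}+\sum_{H\ne F}\|I_H\|,\qquad I_H=\int_{\Phi_H}w_F(y)y_iy_Ff_H.$$

For nonempty $H\neq F$, put $a=|H\setminus F|$ and $J=(F\cup\{i\})\setminus H$.

Suppose $J\neq\emptyset$. By (8), for suitable $l_k\in H$,

$$\|I_H\|\le Cu^a\prod_{k\in J}\big(\rho^{\alpha_{kl_k}}+\omega\big).$$

Either $a\ge1$, or $H\subsetneq F$ and $|J|\ge2$. When the product is expanded, each term containing $\omega$ is therefore at most $Cu\omega$. By Lemma 1(b), the remaining term is at most

$$CQ^{-a}\rho^{\,d_{ij}+|J|(1+\beta)}\le C\rho^{\alpha_{ij}}/Q.$$

This includes the case $d_{ij}=\infty$, in which some $d_{kl_k}$ is infinite and the term is zero.

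Suppose instead that $J=\emptyset$. Then $i\in H$ and $a\ge d_{ij}$. By (4), $|z\psi(z)|\le Cu(1+|z|/u)^{-2}$. This factor of $u$ compensates for differentiating any window. Along the segment from $y$ to $y^\circ$, the derivative of $w_F(y)y_iy_F$ is thus bounded by

$$C\prod_{k\in H\setminus F}(1+s_k/u)^{-2}.$$

Replacing $y$ by $y^\circ$ changes $I_H$ by at most $C\eta u^a$. After this replacement, integrate in $s_i$ using (5), and in the other coordinates using (4). We obtain

$$\|I_H\|\le Cu^{1+\beta+a}+C\eta u^a\le C\rho^{\alpha_{ij}}/Q+Cu\omega.$$

Combining the two cases with (10) gives

$$\|\widehat\theta-\theta\|\le C(b_{ij}/Q+u\varepsilon),\qquad|E_{ij}|\le C(b_{ij}+u\varepsilon). \tag{11}$$

Thirdly, we examine the update. Since $g_{ij}=\sum_{l\in F}\theta_lg_{lj}$,

$$(G-EG)_{ij}=(\theta_j-E_{ij})g_{jj}+\sum_{l\in F\setminus\{j\}}\theta_lg_{lj}-\sum_{l\ne i,j}E_{il}g_{lj}.$$

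The middle sum has modulus at most $Cub_{ij}$. Lemma 1(a) gives $b_{il}b_{lj}\le\rho^{\alpha_{ij}+1}+Cu\omega$. By (11), the whole expression has modulus at most $C(b_{ij}/Q+u\varepsilon)$. Also $\|E\|\le Cu$. For small $u_0$, the diagonal stays positive and normalization multiplies each row by at most 2. Choosing $Q$ large, and then $u_0$ small, proves (7).

Finally, the polynomials

$$w_F(y)y_ky_l\quad\text{and}\quad u^{-1}w_F(y)(y_i-\theta^Ty_F)y_l\qquad(k,l\in F)$$

are bounded by $C$ on $[0,B]^n$, because $|z\psi(z)|\le Cu$ and $\|\theta\|\le Cu$. Their degrees are at most $Cu^{-1/2}$. Lemma 3 and Chebyshev's inequality give the probability bound. ■

Given a target exponent $\alpha\in\{\beta+2,\dots,\beta+n,\infty\}$, the algorithm proceeds as follows.

- **Step 1:** Apply Lemma 4 with $\eta_0=c_0u_0$, and use $\widehat\Gamma$ from then on. Set $u=u_1:=\min(u_0,C_3\sigma/c_0)$.
- **Step 2:** Set $\lambda=\lambda_\alpha+\lambda_0$ and $u_*=C_2h(\lambda)$. By (2), a sufficiently large constant $\lambda_0$ ensures $u_*\le u_1$.
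- **Step 3:** While $u>u_*$, refine at width $u$ with $\lceil N^{3/4}\rceil$ fresh samples, and replace $u$ by $\max(u/2,u_*)$.
- **Step 4:** Let $m=\lceil(\log_2N)/8\rceil$. For $k=m,m-1,\dots,1$, refine at width $u_*$ with $\lfloor N2^{-k-2}\rfloor$ fresh samples.
- **Step 5:** Return $W$.

*Theorem 1:* Under A-1) to A-3), there are constants $C,N_0$, depending only on $n,\beta,L$, such that for all $\sigma\in(0,1]$ and $N\ge N_0$, with probability at least $3/4$, the algorithm gives

$$\ell_{ij}\le Cr_\alpha\quad\text{for every pair with }\alpha_{ij}\ge\alpha.$$

*Proof:* See Appendix A. ■

The algorithm is not given $\Gamma$. The next theorem shows that knowing $\Gamma$ would not improve the rate.

*Theorem 2:* Under A-1) to A-3), every pair satisfies $R_{ij}\ge cr_{\alpha_{ij}}$. Consequently, uniformly for $\sigma\in(0,1]$ and $N\ge N_0$,

$$R_{ij}\asymp\begin{cases}\dfrac{\sigma}{\sqrt N}+h(\lambda_{\alpha_{ij}})^{1+\beta+d_{ij}},&d_{ij}<\infty,\\[2ex]\dfrac{\sigma}{\sqrt N},&d_{ij}=\infty.\end{cases}$$

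*Proof:* See Appendix B. ■

For finite $\alpha=\alpha_{ij}$, the rate is $\sigma/\sqrt N$ while $N\le\sigma^{2-2\alpha}$. At fixed $\sigma$, as $N\to\infty$, it is $(\log\log N/\log N)^{2\alpha}$. Thus, at a fixed noise level, the whole mixing matrix can be estimated at rate $N^{-1/2}$ exactly when the maximal patterns alone satisfy A-2).

*Proposition 1:* Change A-1) to allow sources of either sign, with $|s_k|\le L$ and the derivative bounds imposed on the whole coordinate subspace of each pattern. If $\alpha=\alpha_{ij}$ is finite, the minimax leakage is at least

$$c\left[\lambda_\alpha^{-1}\log\big(1+\sigma\sqrt{\lambda_\alpha}\big)\right]^\alpha.$$

*Proof:* See Appendix B. ■

At fixed $\sigma$, this has order $(\log\log N/\log N)^\alpha$. Nonnegativity therefore at least doubles the exponent of the rate.

## IV. EXAMPLES

The following examples are evaluations of Theorem 2 with $\beta=0$.

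*Example 1:* Let $\Gamma$ consist of $[n]$ and the $n$ sets $[n]\setminus\{i\}$. This is a distributional counterpart of the SBS condition [5]. All depths equal 1. The minimax leakage is $\sigma/\sqrt N$ for $N\le\sigma^{-2}$, and $\sigma^2$ up to logarithmic factors beyond that point. At fixed $\sigma$, it has order $(\log\log N/\log N)^4$. Boundary samples thus permit consistent separation at every noise level considered here, but no estimator converges at a polynomial rate uniformly over the class.

*Example 2:* Remove $[n]$ from the preceding family. Every sample now has a silent source, as in [4]. All depths are infinite, and the rate is $\sigma/\sqrt N$. Allowing a fixed fraction of fully mixed samples, which is harmless without noise, therefore changes a parametric rate into a logarithmic one.

*Example 3:* Let $\Gamma$ consist of $[n]$ and the singletons. Every sample is pure or fully mixed, and all depths equal $n-1$. The floor is $\sigma^n$ up to logarithmic factors. If instead every pattern occurs, all depths equal 1. Pure samples are still present, but the rate is that of Example 1, because the intermediate faces conceal them.

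*Example 4:* Let $n=3$ and $\Gamma=\{\{1\},\{2\},\{3\},\{1,2\}\}$. Then $d_{12}=d_{21}=1$, and the other four depths are infinite. Logarithmic and parametric rates occur within the same global matrix.

## V. CONCLUSION

Under A-1) to A-3), the zero patterns of dependent nonnegative sources affect the minimax rate through one depth for each ordered pair. A counting step followed by weighted regressions attains the rate for any chosen pair. The result ranks zero-sample conditions that are indistinguishable in accuracy without noise, and it quantifies the benefit of nonnegativity.

These are statistical guarantees for fixed $n$ and known $\sigma$. We make no efficiency claim for the initial search, and $N_0$ comes from a compactness argument. Unknown noise covariance, underdetermined mixing and sources that sum exactly to one are not covered.

## APPENDIX A
## PROOF OF THEOREM 1

We have $u_1\asymp\sigma$ and $e^\lambda\le CN$. With probability at least $0.9$, Step 1 establishes (6) with $\omega=c_0u_1$. Each later block is independent of the current $W$, so Lemma 5 applies conditionally. Put $\varepsilon_1=\min(\varepsilon_0,c_0/(4C_4))$.

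By (2), Step 3 makes $O(\log\log N)$ passes. Each block fails to be $\varepsilon_1$-accurate with probability $O(N^{-1/2})$. After an accurate pass, (7) bounds the off-diagonal entries by

$$\frac{2c_0u}{16}+\frac{c_0u}{4}\le\frac{c_0u}{2}.$$

Hence (6) holds at the next width $u$, again with $\omega=c_0u$. This step uses $o(N)$ samples and fails with probability $o(1)$, uniformly in $\sigma$.

In Step 4, assign pass $k$ the accuracy

$$\varepsilon^{(k)}=C_5\,2^ke^{\lambda/8}N^{-1/2}.$$

Its failure probability is at most $C2^{-k}/C_5^2$. These probabilities sum to at most $0.1$ for large $C_5$. Also $\varepsilon^{(k)}\le CN^{-1/4}\le\varepsilon_1$ for large $N$. By (7), condition (6) persists with $\omega$ replaced by

$$\omega/16+C_4u_*\varepsilon^{(k)}\le c_0u_*.$$

After the last pass,

$$\omega\le16^{-m}c_0u_*+C_4u_*\sum_{k=1}^m16^{1-k}\varepsilon^{(k)}\le C\sigma e^{\lambda_\alpha/8}N^{-1/2}.$$

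For large $N_0$, the algorithm uses at most $N$ samples and fails with probability at most $1/4$.

On success, $G$ is aligned and its diagonal entries are at least $1/(2L)$. If $\alpha=\infty$, the conclusion follows from (6). Otherwise, since $h$ is decreasing, every pair with $\alpha_{ij}\ge\alpha$ satisfies

$$\ell_{ij}\le Ch(\lambda_\alpha)^\alpha+C\sigma e^{\lambda_\alpha/8}N^{-1/2}.$$

If $N\sigma^{2\alpha-2}\le1$, then $\lambda_\alpha\le\log4$ and we are done. In the remaining case, $e^{\lambda_\alpha}\le4N\sigma^{2\alpha-2}$. The last term is then at most $C\sigma^\alpha e^{-3\lambda_\alpha/8}$, which is at most $Ch(\lambda_\alpha)^\alpha$ by (2). ■

## APPENDIX B
## PROOFS OF THEOREM 2 AND PROPOSITION 1

Let $A_0=I+\frac1n\mathbf 1\mathbf 1^T$. For small $\delta>0$, let $T$ replace $s_i$ by $s_i-\delta s_j$ and fix the other coordinates. Both $A_0$ and $A_0T$ have positive entries and satisfy A-3).

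Fix a smooth probability density $p$ on $(0,\infty)$ that equals $1/2$ on $(0,1]$ and vanishes on $[3,\infty)$. For $F\subseteq[n]$, put

$$\pi_F(s)=|\Gamma|^{-1}\prod_{k\in F}p(s_k).$$

Let $\nu$ have density $\pi_F$ on each face $\Phi_F$ with $F\in\Gamma$.

*1) Reduction to two models.* Suppose $\mu$ satisfies A-1) with family $\Gamma$, and the $N$-sample laws of $(A_0,\mu)$ and $(A_0T,\nu)$ are within $1/4$ in total variation. We show that $R_{ij}\ge\delta/2$.

If an estimate has $\ell_{ij}<\delta/2$ for the first model, its row $g$ assigned to source $i$ satisfies $|g_j|<\delta|g_i|/2$. For the second model, only the $j$th entry changes, becoming $g_j-\delta g_i$. Entry $i$ still dominates that row, so the leakage exceeds $\delta/2$. The two success events are therefore disjoint. Their probabilities under the respective models sum to at most $5/4$, so they cannot both reach $3/4$.

Taking $\mu=\nu$, convexity bounds the Kullback–Leibler divergence by $CN\delta^2/\sigma^2$. Pinsker's inequality then gives $R_{ij}\ge c\sigma/\sqrt N$. It remains to obtain the second term when $\alpha=\alpha_{ij}$ is finite.

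*2) A reproducing kernel.* Put $\lambda=\lambda_\alpha$ and

$$q=(\sigma^2\lambda)^{1/4},\quad\tau=\tfrac12\min(1,q^2),\quad K=\Big\lceil\frac{C_6\lambda}{\log(2+q)}\Big\rceil,\quad u=\frac{\tau}{K^2},\quad\delta=c_1u^\alpha.$$

We will choose $C_6$ large and then $c_1$ small. Since $\log(1+q)\asymp\min(1,q)\log(2+q)$ and $q\le\lambda^{1/4}$, we have $u\asymp h(\lambda)$. In particular, $u\le C\sigma$. Also $3\delta\le u\le\tau\le1/2$.

Let $P_l$ be the orthonormal Legendre polynomials on $[0,\tau]$. For $-u\le z\le0$, define

$$\kappa(t,z)=\Big(\frac{\tau-t}{\tau-z}\Big)^\beta\ \sum_{l=0}^{K+\beta}P_l(t)P_l(z)\qquad(0<t\le\tau),$$

and set $\kappa(t,z)=0$ for $t>\tau$. Every polynomial $P$ of degree at most $K$ satisfies

$$\int\kappa(t,z)P(t)\,dt=P(z). \tag{12}$$

On $[0,\tau]$ we have $|P_l|^2\le(2l+1)/\tau$, so the sum defining $\kappa$ is bounded by $C/u$ on $[0,\tau]^2$. Inequality (3) and Cauchy's estimate give

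$$|\partial_t^k\partial_z^l\kappa(t,z)|\le Cu^{-1-k-l}\qquad(k\le\beta,\ l\le\beta+1). \tag{13}$$

These are weak derivatives across $t=\tau$, because of the factor $(\tau-t)^\beta$.

*3) Concealing the shear.* Let $\nu'$ be the image of $\nu$ under $T$. Faces omitting $j$ are unchanged. There are two other types.

A face $F$ of *type I* contains $j$ and omits $i$. It is displaced to $y_i=-\delta y_j$. Choose $H(F)\in\Gamma$ containing $F\cup\{i\}$ with $|H(F)\setminus F|\le d_{ij}$. On $\Phi_{H(F)}$, define the perturbation

$$m_F(y)=\pi_F(y)\big[\kappa(y_i,-\delta y_j)-\kappa(y_i,0)\big]\prod_{k\in H(F)\setminus(F\cup\{i\})}\kappa(y_k,0).$$

A face $H$ of *type II* contains both $i$ and $j$. Its image has density $\pi_{H\setminus\{i\}}(y)p(y_i+\delta y_j)$ on $y_i>-\delta y_j$. Call the part on $y_i>0$ the *main density*, and the rest the *sliver*. On $\Phi_H$, define the perturbation

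$$m_H(y)=\tfrac12\pi_{H\setminus\{i\}}(y)\int_{-\delta y_j}^0\kappa(y_i,z)\,dz.$$

Both perturbations are taken to be zero for $y_j\ge3$. Let $\mu$ equal $\nu$ on all faces not of type II. On a type II face $H$, give $\mu$ the main density, plus $m_H$, plus every $m_F$ with $H(F)=H$.

By (13), the factor multiplying $\pi$ in each perturbation, and its derivatives up to order $\beta$, are bounded by

$$C\delta u^{-1-\beta-d_{ij}}=Cc_1.$$

Where a perturbation is nonzero, the first arguments of its kernels are at most $1/2$. There the main density is at least $2^{-n}$ times that perturbation's prefactor $\pi$. For small $c_1$, the total density is therefore at least half the main density. By (12), $m_F$ has integral zero and $m_H$ has the mass of the sliver. Every face retains mass $1/|\Gamma|$, and $\mu$ satisfies A-1).

*4) Comparing the observation laws.* The difference $\mu-\nu'$ has one term for each face of type I or II. We write each term as $\int\Delta_s\,\varpi(ds)$, with a positive measure $\varpi\le\mu$, as follows.

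- For type I, let $\varpi$ be the restriction of $\nu$ to $\Phi_F$. Let $\Delta_s$ be the point mass at $s$, minus the point mass at $Ts$, plus the section of $m_F/\pi_F$ at $y_F=s_F$.
- For type II, let $\varpi$ have density $\pi_{H\setminus\{i\}}/4$ on $\Phi_H\cap\{s_i\le\tau\}$. Take the section of $m_H$ minus the sliver density along the line through $s$ parallel to axis $i$. Multiply it by $4/(\tau\pi_{H\setminus\{i\}}(s))$ to obtain $\Delta_s$.

By (12), each $\Delta_s$ annihilates all polynomials of degree at most $K$. The sections lie within distance $C\tau$ of $s$. By (13), their total variations are at most $CK^{2n}\delta/u$. The two point masses are at distance at most $3\delta$. Hence

$$\int\|y-s\|^l\,|\Delta_s|(dy)\le CK^{2n}\frac\delta u(C\tau)^l\qquad(l\ge1). \tag{14}$$

Let $\gamma_s$ be the density of $A_0s+\sigma\xi$, and put $D_s=\int\gamma_y\,\Delta_s(dy)$. In the Hermite expansion of $\gamma_y/\gamma_s$, the term of order $l$ is a homogeneous polynomial of degree $l$ in $y-s$. Its norm in $L^2(\gamma_s)$ is $(\|A_0(y-s)\|/\sigma)^l/\sqrt{l!}$, and different orders are orthogonal. The orders up to $K$ cancel, so (14) gives

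$$\int\frac{D_s^2}{\gamma_s}\le CK^{4n}\frac{\delta^2}{u^2}\sum_{l>K}\frac{(C\tau^2/\sigma^2)^l}{l!}.$$

For $l>K$ we have $l!\ge(K/e)^l$, and our choices give $\tau^2/(\sigma^2K)\le1/(C_6(2+q))$. For large $C_6$, each summand is thus at most $(2(2+q))^{-l}$. It follows that

$$\int\frac{D_s^2}{\gamma_s}\le Cc_1^2u^{2\alpha-2}(2+q)^{-K}\le Cc_1^2\sigma^{2\alpha-2}e^{-\lambda}\le\frac{Cc_1^2}{N}.$$

The observation density of $(A_0,\mu)$ is at least $\int\gamma_s\,\varpi(ds)$. By the Cauchy–Schwarz inequality,

$$\frac{\big(\int D_s\,\varpi(ds)\big)^2}{\int\gamma_s\,\varpi(ds)}\le\int\frac{D_s^2}{\gamma_s}\,\varpi(ds).$$

There are at most $2^n$ terms, so the one-sample $\chi^2$ divergence between the two models is at most $Cc_1^2/N$. For $N$ samples it is at most $e^{Cc_1^2}-1$. For small $c_1$, the total variation distance is at most $1/4$. Part 1 now gives

$$R_{ij}\ge\delta/2\ge c\,h(\lambda_\alpha)^\alpha.$$

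Together with Theorem 1, this proves Theorem 2. ■

*5) Signed sources.* To prove Proposition 1, take a smooth density $p$ on $\mathbb R$ that equals $1/4$ on $[-1,1]$ and vanishes outside $[-3,3]$. The map $T$ now preserves each type II subspace. There are no slivers, so we use the whole image density as the main density and omit $m_H$.

Keep $\tau$ and $K\ge2$, but set $u=\tau/K$ and $\delta=c_1u^\alpha$. Then $u\asymp\lambda^{-1}\log(1+\sigma\sqrt\lambda)\le\sigma$. For $t=\tau\cos\vartheta$ and $z=\tau\cos\vartheta'$ with $|z|\le u$, use

$$\kappa(t,z)=\Big(\frac{\tau^2-t^2}{\tau^2-z^2}\Big)^{\beta+1}\frac{1+2\sum_{l=1}^{K+2\beta+2}\cos l\vartheta\cos l\vartheta'}{\pi\sqrt{\tau^2-t^2}},$$

extended by zero for $|t|\ge\tau$.

Chebyshev orthogonality gives (12). As a function of $\vartheta$, the kernel is $\sin^{2\beta+1}\vartheta$ times a trigonometric sum with $O(K)$ terms, frequencies $O(K)$ and coefficients $O(1/\tau)$. Each derivative in $t$ costs a factor $CK/\tau$ and at most two powers of $\sin\vartheta$. Each derivative in $z$ costs $CK/\tau$, since $|z|\le\tau/2$. Thus (13) holds.

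Parts 3 and 4 now apply with only the type I terms, and with $4^{-n}$ in place of $2^{-n}$. They give the lower bound $cu^\alpha$. ■

## REFERENCES

[1] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, vol. 36, 1994.

[2] J. M. P. Nascimento and J. M. B. Dias, "Vertex component analysis: A fast algorithm to unmix hyperspectral data," *IEEE Trans. Geoscience and Remote Sensing*, vol. 43, 2005.

[3] T. H. Chan, W. K. Ma, C. Y. Chi, and Y. Wang, "A convex analysis framework for blind separation of non-negative sources," *IEEE Trans. Signal Processing*, vol. 56, 2008.

[4] P. Georgiev, F. Theis, and A. Cichocki, "Sparse component analysis and blind source separation of underdetermined mixtures," *IEEE Trans. Neural Networks*, vol. 16, 2005.

[5] Z. Yang, Y. Xiang, Y. Rong, and K. Xie, "A convex geometry-based blind source separation method for separating nonnegative sources," *IEEE Trans. Neural Networks and Learning Systems*, vol. 26, 2015.

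[6] R. Ge and J. Zou, "Intersecting faces: Non-negative matrix factorization with new guarantees," *Proc. ICML*, 2015.

[7] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," *SIAM J. Mathematics of Data Science*, vol. 3, 2021.

[8] C. H. Lin, W. K. Ma, W. C. Li, C. Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geoscience and Remote Sensing*, vol. 53, 2015.

[9] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 36, 2014.

[10] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

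[11] J. Jin, Z. T. Ke, G. Moryoussef, J. Tang, and J. Wang, "Improved algorithm and bounds for successive projection," *Proc. ICLR*, 2024.

[12] R. Wu, W. K. Ma, Y. Li, A. M. C. So, and N. D. Sidiropoulos, "Probabilistic simplex component analysis," *IEEE Trans. Signal Processing*, vol. 70, 2022.

[13] S. A. H. Saberi, A. Najafi, A. Motahari, and B. H. Khalaj, "Fundamental limits of learning high-dimensional simplices in noisy regimes," arXiv:2506.10101, 2025.

[14] S. Gugushvili, B. van Es, and P. Spreij, "Deconvolution for an atomic distribution: Rates of convergence," arXiv:1007.1906, 2010.

[15] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman, "Manifold estimation and singular deconvolution under Hausdorff loss," *Annals of Statistics*, vol. 40, 2012.

[16] V.-E. Brunel, J. M. Klusowski, and D. Yang, "Estimation of convex supports from noisy measurements," arXiv:1804.09879, 2018.

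[17] "Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates," arXiv:2612.13478, 2026.

[18] S. Chakraborty and X. Nguyen, "Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces," arXiv:2604.17236, 2026.

[19] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Communications in Statistics: Theory and Methods*, vol. 18, 1989.

[20] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[21] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Annals of Statistics*, vol. 39, 2011.

[22] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Annals of Statistics*, vol. 48, 2020.

[23] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Analysis and Machine Intelligence*, vol. 27, 2005.

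[24] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.
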